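# The Power Penalty Approach to Horizontal Linear Complementarity Problems: Sharp Rates on the Largest Sign-Invariant Class of Matrix Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu, Huang, Luo and Chen showed that a power penalty equation with parameters $\lambda$ and $k$ approximates the Horizontal Linear Complementarity Problem (HLCP) with error $O(\lambda^{-k/2})$ when an augmented matrix is positive definite. We replace that hypothesis by a condition which all sufficient pairs satisfy and which allows non-monotone problems and unbounded solution sets. Suppose that the condition holds and the HLCP is solvable. Then, for every $k>0$, the penalty equation has a solution $(x_\lambda,y_\lambda)$ with $x_\lambda$ unique, and its distance from the solution set is either zero or exactly of order $\lambda^{-k}$. Moreover, $x_\lambda$ approaches its limit at the rate $O(\lambda^{-\min\{1,k^2\}})$. This exponent is optimal on the class for every $k$, and it can be replaced by $k$ if the pair is also row sufficient. The condition is necessary if existence and uniqueness of $x_\lambda$ for every $\lambda$, together with convergence, are required for every solvable right-hand side and every change of sign of the variable pairs.

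**Keywords:** Convergence rate, horizontal linear complementarity problem, $P_0$-matrix, power penalty methods, sufficient pair

## INTRODUCTION

We study the following problem.

**Problem 1:** For $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, find $x,y\in\mathbb R^n$ with

$$Ax-By=q,\qquad x\ge0,\qquad y\ge 0,\qquad x^Ty=0. \tag{1}$$

Its solution set is denoted by $S$. Hu *et al.* use nonpositive variables, and negating $x$, $y$ and $q$ converts their formulation into this one. Each of the choices $A=I$ and $B=I$ gives the standard Linear Complementarity Problem (LCP).

Wang and Yang (2008) introduced a power penalty method for the LCP in $\mathbb R^n$. Huang and Wang (2010) obtained the rate $O(\lambda^{-k/\xi})$ for $\xi$-monotone nonlinear problems, and Tian *et al.* (2015) obtained this rate for a differentiable variant under a uniform $\xi$-$P$ property. Hu *et al.* treated Problem 1 and proved the rate $O(\lambda^{-k/2})$ under their Assumption A1, recalled below. All these hypotheses make the solution unique. For a $P$-matrix LCP, the better order $\lambda^{-k}$ follows quickly from the error bound of Mathias and Pang (1990). The harder questions concern problems without such stability.

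When $B=I$, the penalty equation is a regularized LCP, and $k=1$ gives Tikhonov regularization. The closest work on non-unique solutions comes from that literature. Facchinei and Kanzow (1999) treated $P_0$ problems with bounded solution sets, and Sznajder and Gowda (1999) studied the limit of the Tikhonov trajectory. Tseng (1998) derived bounds on the distance from a regularized solution to its limit. Zhao and Li (2001) proved, for a related homotopy and $P_*$ maps, that the trajectory is bounded exactly when the problem is solvable.

In this study we introduce a condition A2 on $(A,B)$, much weaker than A1, and prove the following for every $k>0$.

- If A2 holds and $S\ne\emptyset$, the penalty equation is solvable and determines $x_\lambda$ uniquely. The distance to $S$ is zero or exactly of order $\lambda^{-k}$.
- Under the same hypotheses, $x_\lambda$ converges at the rate $O(\lambda^{-\min\{1,k^2\}})$, and at the rate $O(\lambda^{-k})$ if the pair is also row sufficient. Examples with $n=3$ attain the first rate.
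- A2 describes the largest class of pairs that is invariant under sign changes and on which the method is well defined and convergent for every solvable $q$.

To our knowledge, the characterization and the exponent $\min\{1,k^2\}$ are new. The main tool is a bound that is uniform over diagonal scalings. It is obtained from Cramer's rule, in the spirit of Ben-Tal and Teboulle (1990). The estimate of the distance to $S$ uses the polyhedral argument of Robinson (1981).

Throughout, $\|\cdot\|$ is the maximum norm and $u_j$ is the $j$th unit vector. Powers and $[x]_+=\max\{x,0\}$ act componentwise. The support of $x$ is $\operatorname{supp}x$, and $\beta^c$ is the complement of $\beta\subseteq\{1,\dots,n\}$. The next section formulates the penalty problem. The convergence theorem follows, and then the results on necessity and sharpness.

## THE PROBLEM AND ITS PENALTY FORMULATION

In our sign convention, the penalty equation of Hu *et al.* is as follows.

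**Problem 2:** For $\lambda>0$ and $k>0$, find $(x_\lambda,y_\lambda)$ with

$$Ax_\lambda-By_\lambda=q,\qquad x_\lambda=\lambda[-y_\lambda]_+^{1/k}. \tag{2}$$

For $A=I$ this is the equation of Wang and Yang (2008), in the unknown $y_\lambda$. We always write $\varepsilon=\lambda^{-k}$. The second equation of (2) says that each pair of components lies on the curve

$$G_\varepsilon=\{(0,t):t\ge0\}\cup\{(s,-\varepsilon s^k):s>0\}.$$

Clearly

$$(s-s')(t-t')<0\quad\text{if }(s,t),(s',t')\in G_\varepsilon\text{ and }s\ne s'. \tag{3}$$

Equivalently, $(x,y)$ solves Problem 2 if and only if $y=w-\varepsilon x^k$, where

$$Ax-Bw=q-\varepsilon Bx^k,\qquad x\ge0,\qquad w\ge0,\qquad x^Tw=0. \tag{4}$$

For $\varepsilon=0$, system (4) is Problem 1.

Let $L=\{(d,e):Ad=Be\}$, so that $\dim L\ge n$. For an index set $\beta$, define

$$L_\beta=\{(d_\beta,e_\beta):(d,e)\in L,\ d_{\beta^c}=0\},$$

$$K_\beta=\{d:(d,0)\in L_\beta\},\qquad R_\beta=\{e:(d,e)\in L_\beta\text{ for some }d\}.$$

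Then $\dim L_\beta=\dim K_\beta+\dim R_\beta$. If $B$ is nonsingular and $M=B^{-1}A$, then $K_\beta$ and $R_\beta$ are the kernel and range of the principal submatrix $M_{\beta\beta}$.

We use the usual classes of pairs (Cottle *et al.*, 1989; Gowda, 1996). The pair $(A,B)$ is:

- *monotone* if $d^Te\ge0$ on $L$;
- *column sufficient* if, for $(d,e)\in L$, the products $d_ie_i$ all vanish whenever they are all nonpositive;
- *row sufficient* if, for $w\in\mathbb R^n$, the products $(A^Tw)_i(B^Tw)_i$ all vanish whenever they are all nonpositive;
- *sufficient* if it is both column and row sufficient.

**Proposition 1:** Let $(A,B)$ be row sufficient. If $p\in K_\beta^\perp$, $b\in R_\beta^\perp$ and $p_ib_i>0$ for all $i\in\operatorname{supp}p$, then $p=0$. In particular, $K_\beta+R_\beta=\mathbb R^\beta$.

**Proof:** Since $L^\perp=\{(A^Tw,-B^Tw):w\in\mathbb R^n\}$, we have

$$L_\beta^\perp=\{((A^Tw)_\beta,-(B^Tw)_\beta):(B^Tw)_{\beta^c}=0\}.$$

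The vector $(0,-b)$ belongs to $L_\beta^\perp$. The functional $(d,e)\mapsto p^Td$ on $L_\beta$ vanishes when $e=0$, so $(p,-b')\in L_\beta^\perp$ for some $b'$. Let $w$ and $w'$ represent these two vectors.

For $w'-tw$, the products in the definition of row sufficiency equal $p_i(b_i'-tb_i)$ on $\beta$ and vanish on $\beta^c$. For large $t$ they are negative on $\operatorname{supp}p$ and zero elsewhere. Hence $p=0$. Taking $p=b\in(K_\beta+R_\beta)^\perp$ gives the last assertion. ∎

## CONVERGENCE ANALYSIS

Hu *et al.* assume the following.

**A1:** For some scalar $\sigma$, the matrix $H=\begin{pmatrix}A&-B\\ I-\sigma A&\sigma B\end{pmatrix}$ is positive definite.

Our assumption is:

**A2:**

(i) If $(d,e)\in L$ and $d_ie_i<0$ for every $i\in\operatorname{supp}d$, then $d=0$.

(ii) $K_\beta\oplus R_\beta=\mathbb R^\beta$ for every index set $\beta$.

**Remark 1:** By (i), the map $(d,e)\mapsto d+e$ is injective on $L_\beta$, so $\dim L_\beta\le|\beta|$. Under A2, this map is a bijection onto $\mathbb R^\beta$.

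**Remark 2:** Let $B$ be nonsingular and $M=B^{-1}A$. Then (i) is the characterization of $P_0$-matrices by Fiedler and Pták (1966). Condition (ii) says that $\operatorname{rank}M_{\beta\beta}^2=\operatorname{rank}M_{\beta\beta}$ for every principal submatrix.

**Proposition 2:** A1 implies monotonicity, monotonicity implies sufficiency, and sufficiency implies A2. If $B$ is nonsingular, then column sufficiency or row sufficiency alone implies A2.

**Proof:** For $z=(d,e)\in L$ we have $z^THz=d^Te$, so A1 implies monotonicity.

A monotone pair is clearly column sufficient, and $(d,e)\mapsto d+e$ maps $L$ bijectively onto $\mathbb R^n$. Given $a=A^Tw$ and $b=B^Tw$, choose $(d,e)\in L$ with $d+e=b-a$. Since $a^Td=b^Te$,

$$0\ge(d-b)^T(e+a)=d^Te-a^Tb\ge-a^Tb.$$

Thus $a^Tb\ge0$, and the pair is row sufficient.

Column sufficiency implies (i). It also implies $K_\beta\cap R_\beta=\{0\}$. Indeed, for $\kappa$ in this intersection, take $(h,\kappa)\in L_\beta$. For large $t$, a lift of $(h-t\kappa,\kappa)$ to $L$ has negative products on $\operatorname{supp}\kappa$ and zero products elsewhere, so $\kappa=0$. Together with Proposition 1, this proves A2 for sufficient pairs.

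If $B$ is nonsingular, then $\dim K_\beta+\dim R_\beta=|\beta|$, so either kind of sufficiency gives (ii). In the row sufficient case $M^T$ is column sufficient, hence $P_0$, and (i) holds by Remark 2. ∎

The analysis rests on the next estimate.

**Lemma 1:** Under A2 there is a constant $c_0$, depending only on $(A,B)$, with the following property. For every nonempty $\beta$, every $(d,e)\in L_\beta$ and every positive diagonal matrix $D=\operatorname{diag}(D_j)_{j\in\beta}$,

$$\|d\|\le c_0\Big(1+\frac1{\min_jD_j}\Big)\|e+Dd\|. \tag{5}$$

If the pair is also row sufficient, then

$$\|d\|\le c_0\max_j\Big(1+\frac1{D_j}\Big)|e_j+D_jd_j|. \tag{6}$$

**Proof:** Since $\dim L_\beta=|\beta|$, we can write $L_\beta=\{(d,e):Pd=Qe\}$, where $P,Q$ are square matrices with columns $P_l,Q_l$, $l\in\beta$. For $J\subseteq\beta$, let $C_J$ have $l$th column $Q_l$ if $l\in J$ and $P_l$ otherwise. Put $D^J=\prod_{l\in J}D_l$. Then

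$$\det(P+QD)=\sum_JD^J\det C_J.$$

By (i), this determinant never vanishes, so it has constant sign. Taking $D_l=t$ on $J$ and $D_l=1/t$ off $J$, and letting $t\to\infty$, shows that every nonzero $\det C_J$ has that sign. Therefore

$$\Delta:=|\det(P+QD)|=\sum_JD^J|\det C_J|. \tag{7}$$

With $r=e+Dd$ we have $(P+QD)d=Qr$. Cramer's rule gives

$$|d_i|\le\frac1\Delta\sum_j|r_j|\sum_{J\not\ni i}D^J|\det C_J^{ij}|, \tag{8}$$

where $C_J^{ij}$ is $C_J$ with its $i$th column replaced by $Q_j$.

Consider a term with $\det C_J^{ij}\ne0$, and put $\gamma=\beta\setminus J$. Then $i,j\in\gamma$. If $C_J$ is nonsingular, (7) gives $D^J\le\Delta/|\det C_J|$.

Suppose that $C_J$ is singular. Its columns other than the $i$th are independent. So $C_J$ has corank one, its null vector has nonzero $i$th entry, and $Q_j\notin\operatorname{range}C_J$. By the definitions, the $\gamma$-part $\kappa\ne0$ of the null vector spans $K_\gamma$. Also, for $l\in\gamma$, we have $u_l\in R_\gamma$ if and only if $Q_l\in\operatorname{range}C_J$. It follows that $C_{J\cup\{l\}}$ is nonsingular whenever

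$$\kappa_l\ne0\quad\text{and}\quad u_l\notin R_\gamma. \tag{9}$$

Some $l$ satisfies (9), because otherwise $\kappa\in R_\gamma$, contrary to (ii). For this $l$, (7) gives

$$D^J\le\frac{\Delta}{D_l\,|\det C_{J\cup\{l\}}|}.$$

There are finitely many choices of $\beta,J,i,j$, so (8) yields (5).

In the row sufficient case we may take $l=j$. Indeed, $u_j\notin R_\gamma$, so some $b\in R_\gamma^\perp$ has $b_j>0$. If $\kappa_j=0$, then $p=u_j\in K_\gamma^\perp$ contradicts Proposition 1. This proves (6). ∎

**Lemma 2:** Let A2 hold and let $(x^*,y^*)\in S$. For all $\lambda,k>0$, Problem 2 has a solution, and all its solutions have the same component $x_\lambda$. Moreover,

$$\|x_\lambda-x^*\|\le C_0\big(\|x^*\|+\lambda^{-k}\|x^*\|^k\big), \tag{10}$$

where $C_0$ depends only on $A$, $B$ and $k$.

**Proof:** Uniqueness of $x_\lambda$ follows from (3) and (i). Put $a=\|x^*\|$. If $a=0$, then $(0,y^*)$ solves Problem 2. Assume $a>0$.

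*Step 1: an approximate equation.* Let $\delta>0$ satisfy $1/\delta\ge\varepsilon a^{k-1}$. Define

$$\varphi(s)=\begin{cases}\varepsilon s^k,&s\ge0,\\ s/\delta,&s<0,\end{cases}\qquad\Phi(x)=Ax+B\varphi(x).$$

The map $\Phi$ is continuous, and it is injective by (i). By invariance of domain, its range is open. Put

$$z=x^*-\delta y^*,\qquad q_t=\Phi(z)-t\varepsilon B(x^*)^k\quad(0\le t\le1).$$

Complementarity gives $\varphi(z)=\varepsilon(x^*)^k-y^*$, so $q_1=q-\delta Ay^*$.

*Step 2: an a priori bound.* Suppose $\Phi(x)=q_t$. Put $d=x-z$ and $g=\varphi(x)-\varphi(z)$. Then $(d,-g-t\varepsilon(x^*)^k)\in L$. For $\mu>0$, apply (5) with $D_i=\max\{\mu,g_i/d_i\}$, taking $D_i=\mu$ if $d_i=0$. This gives

$$\|d\|\le c_0(1+1/\mu)\Big(\varepsilon a^k+\max_i\big[\mu|d_i|-|g_i|\big]_+\Big). \tag{11}$$

If $k\ge1$, take $\mu=\varepsilon a^{k-1}$, and let $s_i=\big|[x_i]_+-[z_i]_+\big|$. Then $|g_i|\ge\mu(|d_i|-s_i)+\varepsilon s_i^k$, so

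$$\mu|d_i|-|g_i|\le\mu s_i-\varepsilon s_i^k\le\mu a.$$

Thus (11) gives $\|d\|\le2c_0(a+\varepsilon a^k)$.

If $k<1$, put $\rho=a+\|d\|$ and $\mu=k\varepsilon\rho^{k-1}$. All $x_i$ and $z_i$ are at most $\rho$, and the difference quotients of $\varphi$ on $(-\infty,\rho]$ are at least $\mu$. The maximum in (11) is therefore zero, and

$$\rho\le a+c_0\varepsilon a^k+(c_0/k)a^k\rho^{1-k}.$$

Hence $\rho\le\max\{2(a+c_0\varepsilon a^k),\,(2c_0/k)^{1/k}a\}$.

In both cases $\|x-z\|\le C_0(a+\varepsilon a^k)$. The set of $t\in[0,1]$ with $q_t$ in the range of $\Phi$ is therefore closed. It is also open and contains $0$. So there is $x^\delta$ with $\Phi(x^\delta)=q_1$.

*Step 3: the limit.* Along a sequence $\delta\to0$, the points $x^\delta$ converge to some $\hat x$ satisfying the bound (10). With $w^\delta=[-x^\delta]_+/\delta$, the equation $\Phi(x^\delta)=q_1$ reads

$$Bw^\delta=Ax^\delta+\varepsilon B[x^\delta]_+^k-q+\delta Ay^*. \tag{12}$$

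Multiplying by $\delta$ shows that $\nu=[-\hat x]_+$ satisfies $B\nu=0$. Passing to the limit in (12) shows that $A\hat x-q\in\operatorname{range}B$. Hence $(d,e)\in L$ for $d=\hat x-x^*$ and some $e$.

Suppose $\nu\ne0$, and let $\beta=(\operatorname{supp}\nu)^c$. By Remark 1, there is $(h,f)\in L$ with $h_{\beta^c}=0$ and $(h+f)_\beta=-(d+e)_\beta$. Consider

$$(d+h,\ e+f+t\nu)\in L.$$

On $\beta$, its second component is the negative of its first. On $\beta^c$, its first component is negative and its second is positive for large $t$. This contradicts (i). Thus $\hat x\ge0$.

For small $\delta$, the vector $w^\delta\ge0$ vanishes on $\operatorname{supp}\hat x$. The cone $\{Bw:w\ge0,\ w=0\text{ on }\operatorname{supp}\hat x\}$ is finitely generated, hence closed. So (12) provides a vector $w$ such that $(\hat x,w)$ satisfies (4). ∎

We now prove the main convergence result. If $B$ is singular, $y_\lambda$ need not be unique, and the statements hold for every choice of it.

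**Theorem 1:** Let A2 hold, let $S\ne\emptyset$ and fix $k>0$. There are positive constants $c,C,\lambda_0$, depending on $A,B,q,k$, such that the following statements hold for $\lambda\ge\lambda_0$.

(a) If $S$ contains a point with $x=0$, then $(x_\lambda,y_\lambda)\in S$. Otherwise,

$$c\lambda^{-k}\le\operatorname{dist}\big((x_\lambda,y_\lambda),S\big)\le C\lambda^{-k}. \tag{13}$$

(b) The limit $\bar x=\lim_{\lambda\to\infty}x_\lambda$ exists. For each solution $(x_\lambda,y_\lambda)$ of Problem 2 there is $\bar y$ with $(\bar x,\bar y)\in S$ and

$$\|x_\lambda-\bar x\|+\|y_\lambda-\bar y\|\le C\lambda^{-\min\{1,k^2\}}. \tag{14}$$

(c) If the pair is also row sufficient, the right side of (14) can be replaced by $C\lambda^{-k}$.

**Proof:** Take $\lambda\ge1$. By Lemma 2, there is $\rho\ge1$ with $\|x_\lambda\|\le\rho$ for all such $\lambda$.

*Step 1: cluster points.* Suppose that $\lambda_m\to\hat\lambda\in[1,\infty]$, that $x_{\lambda_m}\to\hat x$, and that all $x_{\lambda_m}$ have the same support $\beta$. The cone $\{Bw:w\ge0,\ w_\beta=0\}$ is closed. Hence $\hat x$ satisfies (4) with $\varepsilon=\hat\lambda^{-k}$ and some $w$ with $w_\beta=0$, where $\varepsilon=0$ if $\hat\lambda=\infty$.

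For finite $\hat\lambda$, uniqueness gives $\hat x=x_{\hat\lambda}$. Thus $x_\lambda$ depends continuously on $\lambda$. For $\hat\lambda=\infty$, the point $(\hat x,w)$ lies in the polyhedron

$$S_\beta=\{(x,y)\in S:x_{\beta^c}=0,\ y_\beta=0\}.$$

Call $\beta$ *recurrent* if it is the support of $x_\lambda$ for arbitrarily large $\lambda$. Beyond some $\lambda_0$, only recurrent supports occur. For each recurrent $\beta$, fix a point $(x^\beta,w^\beta)\in S_\beta$ obtained as above.

*Step 2: an identity on a fixed support.* Fix a nonempty recurrent $\beta$, and consider only those $\lambda$ with $\operatorname{supp}x_\lambda=\beta$. In Steps 2 and 3, vectors are restricted to $\beta$. Put

$$v=x_\lambda-x^\beta,\qquad g=x_\lambda^k-(x^\beta)^k.$$

Subtracting the linear equations satisfied by $(x_\lambda,y_\lambda)$ and $(x^\beta,w^\beta)$ gives $(v,-\varepsilon x_\lambda^k)\in L_\beta$. So $x_\lambda^k\in R_\beta$, and in the limit $(x^\beta)^k\in R_\beta$. Fix $h$ with $(h,(x^\beta)^k)\in L_\beta$. Then

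$$(v+\varepsilon h,\,-\varepsilon g)\in L_\beta.$$

For a positive diagonal matrix $\Theta$, put $r=\Theta v-g+\varepsilon\Theta h$. Lemma 1 with $D=\varepsilon\Theta$ gives

$$\|v+\varepsilon h\|\le c_0\Big(\varepsilon+\frac1{\min_j\Theta_j}\Big)\|r\|. \tag{15}$$

In the row sufficient case it also gives

$$\|v+\varepsilon h\|\le c_0\max_j\Big(\varepsilon+\frac1{\Theta_j}\Big)|r_j|. \tag{16}$$

*Step 3: the choice of $\Theta$.* Let $\theta_j=g_j/v_j$ if $v_j\ne0$, and $\theta_j=1$ otherwise.

Suppose $k\ge1$. Then $|v_j|^{k-1}\le\theta_j\le k\rho^{k-1}$. Choose $\Theta_j=\max\{\theta_j,\lambda^{1-k}\}$. If $\Theta_j\ne\theta_j$, then $|v_j|<1/\lambda$, and so $|\Theta_jv_j-g_j|\le\varepsilon$. Thus $\|r\|=O(\varepsilon)$, and (15) gives

$$\|v\|=O(\lambda^{k-1}\varepsilon)=O(\lambda^{-1}).$$

For a row sufficient pair, choose $\Theta_j=\theta_j$ instead. Then $r_j=\varepsilon\theta_jh_j$, and the $j$th term in (16) equals $\varepsilon(1+\varepsilon\theta_j)|h_j|$. Hence $\|v\|=O(\varepsilon)$.

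Suppose $k<1$. Then $\theta_j\ge k\rho^{k-1}$ and $|g_j|\le|v_j|^k$. Choose $\Theta_j=\theta_j$ if $|v_j|>\varepsilon$, and $\Theta_j=\varepsilon^{k-1}$ otherwise. Then $k\rho^{k-1}\le\Theta_j\le\varepsilon^{k-1}$. In the first case $r_j=\varepsilon\Theta_jh_j$, and in the second $|r_j|\le(2+|h_j|)\varepsilon^k$. So (15) gives

$$\|v\|=O(\varepsilon^k)=O(\lambda^{-k^2}).$$

For a row sufficient pair, the $j$th term in (16) equals $\varepsilon(1+\varepsilon\Theta_j)|h_j|=O(\varepsilon)$ in the first case. In the second case it is $(\varepsilon+\varepsilon^{1-k})\,O(\varepsilon^k)=O(\varepsilon)$. Again $\|v\|=O(\varepsilon)$.

For $\beta=\emptyset$ these estimates are trivial.

*Step 4: proof of (b) and (c).* By Step 3, the continuous curve $x_\lambda$ approaches the finite set of points $x^\beta$. It therefore converges to one of them. Each $x^\beta$ is a cluster point, so they all equal the limit $\bar x$. Step 3 now gives the bounds on $\|x_\lambda-\bar x\|$.

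We use the theorem of Hoffman (1952): the distance from a point to the solution set of a consistent linear system of equations and inequalities is at most a constant times the point's violation of the system.

Let $\beta=\operatorname{supp}x_\lambda$ and $w=[y_\lambda]_+=y_\lambda+\varepsilon x_\lambda^k$. The system

$$B\bar y=A\bar x-q,\qquad\bar y\ge0,\qquad\bar y_\beta=0$$

has the solution $w^\beta$, and each of its solutions gives $(\bar x,\bar y)\in S$. By (4), $w$ violates it by $O(\|x_\lambda-\bar x\|+\varepsilon)$. Hoffman's theorem gives the bounds on $\|y_\lambda-\bar y\|$.

*Step 5: proof of (a).* If $(0,y^*)\in S$, then $x_\lambda=0$ by uniqueness. Hence $y_\lambda\ge0$ and $(x_\lambda,y_\lambda)\in S$.

Otherwise $\bar x\ne0$. By (4), the point $(x_\lambda,w)$ violates the linear system defining the nonempty polyhedron $S_\beta$ by $O(\varepsilon)$. Hoffman's theorem gives the upper bound in (13). Every point of $S$ has $y\ge0$, so the distance is at least

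$$\|[-y_\lambda]_+\|=\varepsilon\|x_\lambda\|^k.$$

Since $\|x_\lambda\|\to\|\bar x\|>0$, the lower bound follows. ∎

**Remark 3:** By Proposition 2, all three parts apply to every solvable problem with a sufficient pair. Under A1 the solution is unique, and (13) replaces the rate $O(\lambda^{-k/2})$ by the exact order $\lambda^{-k}$.

**Remark 4:** Hu *et al.* state that their constant is independent of $k$. Ours is not, and such independence fails even for their rate. Take $n=1$, $A=B=1$ and $q=4$, so that A1 holds with $\sigma=1$. For $\lambda=5$ we have $3\le x_\lambda\le4$, and the error $(x_\lambda/5)^k$ is at least $(3/5)^k$. Its ratio to $5^{-k/2}$ is unbounded in $k$.

## NECESSITY OF THE ASSUMPTION AND SHARPNESS OF THE RATES

A *sign change* replaces $(A,B)$ by $(A\Sigma,B\Sigma)$, where $\Sigma$ is diagonal with entries $\pm1$. It replaces each $(d,e)\in L$ by $(\Sigma d,\Sigma e)$. Monotonicity, row and column sufficiency, and both parts of A2 are invariant under sign changes.

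**Theorem 2:** Fix $k>0$. The following statements are equivalent.

(a) The pair $(A,B)$ satisfies A2.

(b) After any sign change, and for every $q$ for which Problem 1 is solvable, Problem 2 has a solution with unique $x_\lambda$ for every $\lambda>0$, and $x_\lambda$ stays bounded as $\lambda\to\infty$.

(c) Statement (b) holds with boundedness replaced by $\operatorname{dist}((x_\lambda,y_\lambda),S)\to0$.

**Proof:** Lemma 2 and Theorem 1 show that (a) implies (b) and (c). Suppose that A2 fails. If (i) holds, and for every $\beta$ we have $\dim L_\beta\ge|\beta|$ and $K_\beta\cap R_\beta=\{0\}$, then (ii) holds. So one of the following three cases occurs.

*Case 1: (i) fails.* After a sign change, there is $(d,e)\in L$ with $0\ne d\ge0$, $e\le0$ and $e_i<0$ on $\operatorname{supp}d$. For large $\lambda$, the vector $y'=-e-\varepsilon d^k$ is nonnegative. Put $q=-By'$. Then $(0,y')$ solves Problems 1 and 2, while $(d,-\varepsilon d^k)$ also solves Problem 2. Uniqueness fails.

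*Case 2: (i) holds and $\dim L_\beta<|\beta|$ for some $\beta$.* Take $\beta$ maximal with this property. Since $\dim L\ge n$, there is $j\notin\beta$. Put $\gamma=\beta\cup\{j\}$, so that $\dim L_\gamma\ge\dim L_\beta+2$.

The space $L_\beta$ arises from $L_\gamma$ by imposing $d_j=0$ and then deleting the coordinates with index $j$. Each operation lowers the dimension by at most one, so both must lower it. Hence there are $(d,e)\in L$ and $\nu\in\ker B$ with

$$d_{\gamma^c}=0,\qquad d_j=1,\qquad\nu_\beta=0,\qquad\nu_j=1.$$

Change signs on $\gamma^c$ so that $\nu\ge0$. Change signs on $\beta$ so that $e_l\ge0$, with $d_l\ge0$ whenever $e_l=0$. Define

$$x^0_\beta=\lambda e_\beta^{1/k},\qquad x_j^0=-1,\qquad x^0_{\gamma^c}=0,\qquad y^0_\gamma=-e_\gamma,\qquad y^0_{\gamma^c}=[-e_{\gamma^c}]_+,$$

and put $q=Ax^0-By^0$. For large $\lambda$ we have $x^0+d\ge0$, and $(x^0+d,y^0+e)$ solves Problem 1.

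Suppose that $(x,y)$ solves Problem 2. For $t\ge0$, the point $(x^0,y^0+t\nu)$ satisfies the linear equation and lies on $G_\varepsilon$ in every coordinate except $j$. In coordinate $j$, we have $x_j-x_j^0>0$ and, for large $t$, $y_j-y_j^0-t<0$. By (3), the difference of the two points violates (i). Thus Problem 2 has no solution.

*Case 3: (i) holds and $0\ne\kappa\in K_\beta\cap R_\beta$ for some $\beta$.* Extend $\kappa$ by zero and put $\alpha=\operatorname{supp}\kappa$. There are $(\kappa,e),(h,f)\in L$ with

$$e_\beta=0,\qquad h_{\beta^c}=0,\qquad f_\beta=\kappa_\beta.$$

Change signs so that $\kappa>0$ on $\alpha$, $h\ge0$ on $\beta\setminus\alpha$, and $e\ge0$ on $\beta^c$. Define

$$y^0_\beta=-\kappa_\beta,\qquad y^0_{\beta^c}=[-f_{\beta^c}]_+,\qquad q=-By^0.$$

For large $t$, the point $(h+t\kappa,\,y^0+f+te)$ solves Problem 1.

For $t\ge0$, the point $(t\kappa,\,y^0+te)$ satisfies the linear equation and lies on $G_\varepsilon$ outside $\alpha$. Its coordinates in $\alpha$ are $(t\kappa_i,-\kappa_i)$. Let $(x_\lambda,y_\lambda)$ solve Problem 2. If $(y_\lambda)_i>-\kappa_i$ for all $i\in\alpha$, then by (3) the difference of these two points violates (i) for large $t$. So $(y_\lambda)_i\le-\kappa_i$ for some $i\in\alpha$. With $\kappa_0=\min_{i\in\alpha}\kappa_i$, we obtain

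$$\|x_\lambda\|\ge\lambda\kappa_0^{1/k},\qquad\operatorname{dist}((x_\lambda,y_\lambda),S)\ge\kappa_0.$$

In each case both (b) and (c) fail. ∎

**Remark 5:** The sign changes cannot be omitted. Let $B=I$ and $A=\begin{pmatrix}0&-1\\0&0\end{pmatrix}$, which violates (ii). Problem 1 is solvable only for $q\le0$, and then $x_\lambda=0$. After a sign change, $A$ becomes $-A$. For $q=(1,0)^T$, Problem 1 is then solvable, but $x_\lambda=(\lambda,0)^T$.

The next two examples show that the exponent in (14) is optimal for every $k$. In both, $B=I$ and $A$ is column sufficient: the inequalities $d_i(Ad)_i\le0$ force $d_1=d_2=0$, and hence $Ad=0$. Thus A2 holds, and it suffices to exhibit one solution of Problem 2.

**Example 1 ($k\ge1$):** Let

$$A=\begin{pmatrix}1&0&0\\0&2&0\\-1&2&0\end{pmatrix},\qquad q=\begin{pmatrix}1\\2\\1\end{pmatrix}.$$

Here $y_3=y_2-y_1$, and $x_\lambda$ is the positive solution of

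$$x_1+\varepsilon x_1^k=1,\qquad2x_2+\varepsilon x_2^k=2,\qquad x_3^k=x_2^k-x_1^k.$$

So $x_1=1-\varepsilon+O(\varepsilon^2)$ and $x_2=1-\varepsilon/2+O(\varepsilon^2)$. The limit is $(1,1,0)^T\!$, and

$$x_3\sim(k/2)^{1/k}\lambda^{-1}.$$

**Example 2 ($0<k<1$):** Let

$$A=\begin{pmatrix}1&0&0\\1&1&0\\2&1&0\end{pmatrix},\qquad q=\begin{pmatrix}1\\1\\2\end{pmatrix}.$$

Here $y_3=y_1+y_2$, and $x_\lambda$ is the positive solution of

$$x_1+\varepsilon x_1^k=1,\qquad x_2+\varepsilon x_2^k=\varepsilon x_1^k,\qquad x_3^k=x_1^k+x_2^k.$$

So $x_1=1+O(\varepsilon)$ and $x_2\sim\varepsilon$. The limit is $(1,0,1)^T\!$, and

$$x_3-1\sim\lambda^{-k^2}/k.$$

The last example shows that column sufficiency alone does not suffice when $B$ is singular.

**Example 3:** Consider the equations $x_1-x_2=-1$ and $x_2-y_2=1$, in which $y_1$ does not appear. On $L$ we have $d_1=d_2=e_2$, so the pair is column sufficient. The point $x=(0,1)^T$, $y=0$ solves Problem 1. In Problem 2, however, $x_1\ge0$ forces $x_2\ge1$ and $y_2\ge0$, which contradicts $x_2=\lambda[-y_2]_+^{1/k}$. So Problem 2 has no solution for any $\lambda$.

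## CONCLUSION

Assumption A2 defines the largest sign-invariant class of pairs on which the power penalty method is well defined and convergent for every solvable HLCP. On this class, the distance to the solution set is zero or exactly of order $\lambda^{-k}$. The worst-case distance to the limit has order $\lambda^{-\min\{1,k^2\}}$, whatever the dimension $n\ge3$, since Examples 1 and 2 can be padded with an identity block. Raising $k$ above $1$ therefore improves the first rate but not the second. For row sufficient pairs in the class, and in particular for all sufficient pairs, both distances are $O(\lambda^{-k})$.

## REFERENCES

Ben-Tal, A. and M. Teboulle, 1990. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 139: 165-170.

Cottle, R.W., J.S. Pang and V. Venkateswaran, 1989. Sufficient matrices and the linear complementarity problem. *Linear Algebra Appl.*, 114/115: 231-249.

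Facchinei, F. and C. Kanzow, 1999. Beyond monotonicity in regularization methods for nonlinear complementarity problems. *SIAM J. Control Optim.*, 37: 1150-1161.

Fiedler, M. and V. Pták, 1966. Some generalizations of positive definiteness and monotonicity. *Numer. Math.*, 9: 163-172.

Gowda, M.S., 1996. On the extended linear complementarity problem. *Math. Programming*, 72: 33-50.

Hoffman, A.J., 1952. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49: 263-265.

Hu, X., C. Huang, A. Luo and H. Chen. A power penalty approach to a horizontal linear complementarity problem. Research article.

Huang, C. and S. Wang, 2010. A power penalty approach to a nonlinear complementarity problem. *Oper. Res. Lett.*, 38: 72-76.

Mathias, R. and J.S. Pang, 1990. Error bounds for the linear complementarity problem with a P-matrix. *Linear Algebra Appl.*, 132: 123-136.

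Robinson, S.M., 1981. Some continuity properties of polyhedral multifunctions. *Math. Programming Stud.*, 14: 206-214.

Sznajder, R. and M.S. Gowda, 1999. On the limiting behavior of the trajectory of regularized solutions of a $P_0$-complementarity problem. In: *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*. Kluwer, Dordrecht.

Tian, B., Y. Hu and X. Yang, 2015. A box-constrained differentiable penalty method for nonlinear complementarity problems. *J. Global Optim.*, 62: 729-747.

Tseng, P., 1998. Error bounds for regularized complementarity problems. Report, University of Washington, Seattle.

Wang, S. and X. Yang, 2008. A power penalty method for linear complementarity problems. *Oper. Res. Lett.*, 36: 211-214.

Zhao, Y.B. and D. Li, 2001. On a new homotopy continuation trajectory for nonlinear complementarity problems. *Math. Oper. Res.*, 26: 119-146.
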